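# The Price of the Running Minimum: How Often Must the Stepsize of SGD Go Up?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stepsizes AdaSPS and AdaSLS of Jiang and Stich take a running minimum of Polyak or line-search steps. Without interpolation they converge at the rate $1/\sqrt T$, and the faster variance-reduced versions change the search direction. We ask how much of this gap is caused by the running minimum. Consider plain SGD with independent sampling on $n$ smooth convex functions, and let the stepsizes consist of $K$ non-increasing runs. We show that the best possible error has order
$$\min\Big\{T^{-1/2},\ \big(n/(KT)\big)^{1/3}\Big\}.$$
Our bounds match in all problem parameters up to a logarithmic factor, and up to constants in the main regimes. The lower bound allows rules that know the objective, see the current sample and take arbitrarily long steps. In particular, no non-increasing rule beats $1/\sqrt T$, even for two functions of three variables. The second rate is attained by a stepsize with only two values. We also give a variant of AdaSPS that keeps the fast rates under interpolation and otherwise converges at the rate $\widetilde{\mathcal O}(T^{-2/3})$, without full gradients, projections or knowledge of the smoothness constant.

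## 1 Introduction

The stochastic Polyak stepsize (SPS) [2] and stochastic line-search (SLS) [3] inspect the current sample before they decide how far to move. This works well under interpolation. In general, however, the dependence on the sample biases the update [4]. DecSPS [4], AdaSPS and AdaSLS [1] all control this bias by never letting the stepsize exceed its previous value. All three have $\mathcal O(1/\sqrt T)$ guarantees on convex problems.

For finite sums, Jiang and Stich [1] reach $\mathcal O(1/T)$ by correcting the direction with full gradients. They also propose a heuristic that resets the running minimum once per epoch. These two modifications suggest a question.

> *Keep the direction and the independent sampling of SGD. Can the stepsize alone beat $1/\sqrt T$, and how often must it increase to do so?*

The classical lower bounds do not answer this, because they rest on the algorithm's ignorance of the objective. When $T\gg n$, a stepsize rule has met every component many times, so we let it know the objective exactly.

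### 1.1 Main contributions

Table 1 gives an overview.

- In Section 3, we introduce a *catch-up* stepsize, which takes a longer step when the sampled component has received too little weight. With $K$ non-increasing runs it has error $\mathcal O((n/(KT))^{1/3})$. Its adaptive version, CatchSPS, improves the non-interpolation rate of AdaSPS from $T^{-1/2}$ to $T^{-2/3}\log^3T$ and preserves the interpolation rates.
- In Section 4, we prove our main result, a matching lower bound for every number of runs. About $n\sqrt T$ increases are needed before any gain is possible. We also show that a rule gains nothing if it chooses the stepsize before seeing the sample.

| Stepsize | Runs | Interpolation | Non-interpolation |
|---|---|---|---|
| AdaSPS, AdaSLS [1] | $1$ | $\mathcal O(1/T)$ | $\mathcal O(T^{-1/2})$ |
| Any rule, $n=2$ (Theorem 3) | $1$ | – | $\Omega(T^{-1/2})$ |
| Catch-up (Theorem 1) | $K\ge12n$ | – | $\mathcal O((n/(KT))^{1/3})$ |
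| Any rule, $n\gtrsim\log T$ (Theorem 3) | $K$ | – | $\Omega(\min\{T^{-1/2},(n/(KT))^{1/3}\})$ |
| CatchSPS (Theorem 2) | $\le T$ | $\mathcal O(1/T)$ | $\mathcal O(T^{-2/3}\log^3T)$ |

*Table 1: Suboptimality on smooth convex finite sums for large $T$. The constants in the last row depend on the problem, including $n$.*

### 1.2 More related work

The rate $1/\sqrt T$ is optimal for general stochastic oracles [5], but that argument does not cover a small, known finite sum. Drori and Shamir [6] prove lower bounds for finding stationary points with SGD, including some adaptive stepsizes. Grimmer and Shen [7] obtain exact bounds for smooth convex SGD, using a new noise direction at every step. Arjevani et al. [8] study finite sums whose indices are hidden from the algorithm. We impose no restriction on information.

The closest upper bounds concern random reshuffling. Mishchenko et al. [9] prove the rate $(n/T^2)^{1/3}$, and Liu [10] extends their analysis to all stepsizes of order $1/L$. This is our rate at $K=T$. At that endpoint one could also imitate reshuffling by skipping repeated samples, at the cost of a factor $\log n$. Our subject is the dependence on $K$. The lower bounds in [10, 11, 12] concern constant stepsizes.

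Our upper bounds use the shifted minimizers of [9]. The principle that balanced partial sums of gradients speed up SGD appears in [13]. Balancing an independent stream by rejection is studied in [14], and weighting clients by their participation history in [15].

## 2 Problem setup and background

### 2.1 Notations

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where $n\ge2$. Each $f_i$ is convex, $L$-smooth and has a finite infimum $f_i^\star$. Let $\mathbf x^\star$ be a minimizer of $f$ and let $f^\star=f(\mathbf x^\star)$. As in [1, 2], the distance from interpolation is
$$\sigma_f^2=f^\star-\frac1n\sum_if_i^\star .$$
The class $\mathcal F_n(L,R,\sigma)$ contains all such problems, in any dimension, with $\|\mathbf x_0-\mathbf x^\star\|\le R$ and $\sigma_f\le\sigma$. We study
$$\mathbf x_{t+1}=\Pi_{\mathcal X}\big(\mathbf x_t-\eta_t\nabla f_{i_t}(\mathbf x_t)\big),\tag{1}$$
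where the indices $i_t$ are independent and uniform. The set $\mathcal X$ is either $\mathbb R^d$ or a closed ball centered at $\mathbf x_0$. We write $\bar{\mathbf x}_T=\frac1T\sum_{t<T}\mathbf x_t$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 2.2 Stepsize rules and the running minimum

A *stepsize rule* chooses $\eta_t\ge0$ as any measurable function of the problem, the indices $i_0,\dots,i_t$ and an independent random seed. It has *at most $K$ runs* if
$$1+\mathbb E\,\#\{1\le t<T:\eta_t>\eta_{t-1}\}\le K .$$
DecSPS, AdaSPS, AdaSLS and AdaGrad-Norm have one run. Theorem 1 of [1], with exact values $f_i^\star$ and the best constant $c_p$, gives for AdaSPS on the ball of radius $R$
$$\mathbb E[f(\bar{\mathbf x}_T)-f^\star]\le\frac{32LR^2}{T}+\sqrt{\frac{32LR^2\sigma^2}{T}} .\tag{2}$$

## 3 SGD with catch-up stepsizes

### 3.1 Proposed methods

**Catch-up.** Fix $k\ge1$. Define the *lag* of component $i$ and the multiplier $w_t$ by
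$$\Lambda_{t,i}=\Big(1+\frac1{2k}\Big)\frac tn-\sum_{s<t:\ i_s=i}w_s,\qquad w_t=\begin{cases}1+k&\text{if }\Lambda_{t,i_t}>0,\\ 1&\text{otherwise.}\end{cases}\tag{3}$$
The catch-up stepsize is $\eta_t=\gamma w_t$ for a constant $\gamma>0$.

**CatchSPS.** Take lower bounds $\ell_i^\star\le f_i^\star$ and any $\gamma_{\max}>0$. Put $\delta_t=f_{i_t}(\mathbf x_t)-\ell_{i_t}^\star$ and $S_t=1+\sum_{s\le t}\min\{\delta_s,1\}$. With $k=1$ in (3) and $\gamma_{-1}=+\infty$, set
$$\eta_t=w_t\gamma_t,\qquad\gamma_t=\min\Big\{S_t^{-1/3}\min\Big\{\frac{\delta_t}{4\|\nabla f_{i_t}(\mathbf x_t)\|^2},\gamma_{\max}\Big\},\ \gamma_{t-1}\Big\}.\tag{4}$$
The ratio is read as $+\infty$ when the gradient vanishes.

**Discussion.** Both rules store one scalar per component and no gradients. CatchSPS uses a cube root where AdaSPS uses a square root, and it doubles the step for a lagging component. The doubling takes place outside the running minimum.

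### 3.2 Convergence rates

In this section $\mathcal X=\mathbb R^d$. All proofs are in the appendix.

**Theorem 1 (Catch-up).** *Let $k\ge1$, $T\ge nk^2$ and $\gamma\le1/(4kL)$. The catch-up stepsize has at most $1+11T/k^2$ runs. For an absolute constant $C$, on every problem in $\mathcal F_n(L,R,\sigma)$,*
$$\mathbb E[f(\bar{\mathbf x}_T)-f^\star]\le\frac{R^2}{2\gamma T}+C\gamma^2k^2nL^2\sigma^2 .$$

The noise term is quadratic in $\gamma$, whereas it is linear for a constant stepsize. A larger $k$ gives rarer and longer corrections.

**Theorem 2 (CatchSPS).** *Run SGD with (4). The following bounds hold with constants that depend on the problem and the inputs, but not on $T\ge2$.*

1. *In general, $\mathbb E[f(\bar{\mathbf x}_T)-f^\star]=\mathcal O(T^{-2/3}\log^3T)$.*
2. *If $\sigma_f=0$ and $\ell_i^\star=f_i^\star$, the rate is $\mathcal O(1/T)$. If $f$ is also strongly convex, then $\mathbb E\|\mathbf x_T-\mathbf x^\star\|^2$ converges linearly.*

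Thus CatchSPS is robust in the sense of [1]: it need not be told whether interpolation holds.

## 4 Lower bounds for all stepsize rules

### 4.1 Instance design: a narrowing funnel

The objective slopes gently along the axis of a narrow funnel, while the individual gradients point almost across it. Inside the funnel, a step of length $s$ gives progress proportional to $s$. It also adds about $s^2$ to the squared distance from the axis. Outside the funnel, the gradient pushes the iterate backwards along the axis.

To stay inside, a rule must cancel its sideways displacement by responding to the sample. We measure this displacement by a potential to which each coordinate contributes a bounded amount. A non-increasing run can remove only about one coordinate's worth of this potential. Returning to the axis therefore costs about $n$ runs.

### 4.2 Lower bound and optimal trade-off

**Theorem 3 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $1\le K\le T$ and $0<\varepsilon\le c\min\{LR^2,\sigma^2\}$. Let either*

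- *(a) $\nu=1$, or*
- *(b) $\nu=n$ and $\min\{n,\sigma^2/\varepsilon\}\ge C\log(2T)$.*

*Suppose that*
$$T\le c\,\frac{LR^2\sigma^2}{\varepsilon^2}\qquad\text{and}\qquad KT\le c\,\frac{\nu L^2R^4\sigma^2}{\varepsilon^3}.\tag{5}$$
*Then there is a problem in $\mathcal F_n(L,R,\sigma)$ on which every rule with at most $K$ runs satisfies, with probability at least $1/2$,*
$$f(\mathbf x)-f^\star\ge\varepsilon\quad\text{for all }\mathbf x\text{ in the affine hull of }\mathbf x_0,\dots,\mathbf x_T .$$
*In case (a) the dimension is three. In case (b), the first inequality of (5) alone gives the conclusion for every rule that chooses $\eta_t$ before $i_t$ is drawn, whatever its number of runs.*

The affine hull contains every iterate, every weighted average and every extrapolation of the iterates.

**Corollary 4 (Matching upper bound).** *Let $1\le K\le T$ and $0<\varepsilon\le\min\{LR^2,\sigma^2\}$. For an absolute constant $C$, a rule with at most $K$ runs has expected error at most $\varepsilon$ on all of $\mathcal F_n(L,R,\sigma)$ if*
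$$T\ge C\,\frac{LR^2\sigma^2}{\varepsilon^2}\qquad\text{or}\qquad KT\ge C\,\frac{nL^2R^4\sigma^2}{\varepsilon^3}.$$

The two statements match up to constants when $n$ is bounded, and under the condition in (b). In these cases, within the stated range of $\varepsilon$, the optimal error is
$$\Theta\bigg(\min\Big\{\sqrt{\frac{LR^2\sigma^2}{T}},\ \Big(\frac{nL^2R^4\sigma^2}{KT}\Big)^{1/3}\Big\}\bigg).\tag{6}$$
In the remaining cases $\min\{n,\sigma^2/\varepsilon\}\lesssim\log(2T)$. Since $K\le T$, part (a) then matches the budgets of Corollary 4 up to a factor $\mathcal O(\log(2T))$.

**Discussion.** Taking $K=1$ shows that the noise term in (2) is optimal among all non-increasing rules, already for $n=2$. No other accumulator inside the running minimum can improve it.

The two terms in (6) cross at $K\asymp n\sqrt{LR^2T/\sigma^2}$. Hence one reset per epoch cannot improve the worst-case order before about $n^3LR^2/\sigma^2$ epochs. With unlimited increases the gain begins after about $nLR^2/\sigma^2$ epochs, so it is an effect of high accuracy. Even then the rate is $T^{-2/3}$. The change of direction in AdaSVRPS and AdaSVRLS [1] is therefore necessary for their $1/T$ rate.

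## 5 Conclusion and future work

A stepsize can reduce the variance of SGD if it responds to the current sample and increases often. Formula (6) quantifies the gain. We leave open the logarithmic gap in the intermediate regime, the logarithms in Theorem 2, and the extension to minibatches. We have not evaluated the new stepsizes numerically.

# Appendix

## A Technical preliminaries

### A.1 Basic facts

We use three standard facts.

- **(F1)** A convex $L$-smooth function $F$ satisfies $F(\mathbf y)\ge F(\mathbf x)+\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle+\frac1{2L}\|\nabla F(\mathbf y)-\nabla F(\mathbf x)\|^2$ and $\|\nabla F\|^2\le2L(F-\inf F)$.
- **(F2)** (Ville's inequality.) If $\lambda>0$ and $\mathbb E[e^{\lambda X_t}\mid\text{past}]\le1$ for all $t$, then $\mathbb P(\sup_j\sum_{t\le j}X_t>x)\le e^{-\lambda x}$.
- **(F3)** For a finite convex function $g$, the Moreau envelope $G(\mathbf x)=\min_{\mathbf p}\{g(\mathbf p)+\frac12\|\mathbf p-\mathbf x\|^2\}$ is convex and $1$-smooth. Moreover, $\nabla G(\mathbf x)\in\partial g(\mathbf x-\nabla G(\mathbf x))$.

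### A.2 Useful lemmas

**Lemma 5 (Bounded lags).** *For all $t,i$ and $x\ge0$, we have $\mathbb P(|\Lambda_{t,i}|>2k+x)\le2e^{-x/(4k)}$. In particular, $\mathbb E|\Lambda_{t,i}|\le10k$ and $\mathbb E\Lambda_{t,i}^4\lesssim k^4$.*

*Proof.* Drop the index $i$ and put $I_s=\mathbf 1[i_s=i]$. Suppose that $\Lambda_t<-2k$, and let $j<t$ be the last time with $\Lambda_j\ge-2k$. One step lowers the lag by at most $2k$, so $\Lambda_j,\dots,\Lambda_{t-1}\le0$. Hence
$$-\Lambda_t\le2k+\sum_{s=j}^{t-1}\Big(I_s-\frac{1+1/(2k)}n\Big).$$
If instead $\Lambda_t>2k$, let $j<t$ be the last time with $\Lambda_j\le2k$. Then $\Lambda_j,\dots,\Lambda_{t-1}>0$, and
$$\Lambda_t\le2k+\sum_{s=j}^{t-1}\Big(\frac3{2n}-2I_s\Big).$$
At $\lambda=1/(4k)$, the logarithmic moment generating functions of the two kinds of summand are at most $(\lambda^2-\lambda/(2k))/n$ and $(2\lambda^2-\lambda/2)/n$. Both are non-positive. Apply (F2) to the independent summands in reversed time. ∎

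Write $\mathbf g_i=\nabla f_i(\mathbf x^\star)$. Then $\sum_i\mathbf g_i=0$, and (F1) gives $\sum_i\|\mathbf g_i\|^2\le2nL\sigma_f^2$. Define
$$\mathbf h_t=\sum_{s<t}w_s\mathbf g_{i_s}=-\sum_i\Lambda_{t,i}\mathbf g_i,\qquad\boldsymbol\Delta_t=\nabla f_{i_t}(\mathbf x_t)-\mathbf g_{i_t},$$
$$D_t=f_{i_t}(\mathbf x_t)-f_{i_t}(\mathbf x^\star)-\langle\mathbf g_{i_t},\mathbf x_t-\mathbf x^\star\rangle\ge0 .$$
Since $i_t$ is independent of $\mathbf x_t$, convexity gives $\mathbb E[f(\bar{\mathbf x}_T)-f^\star]\le\frac1T\sum_{t<T}\mathbb ED_t$.

**Lemma 6 (Shifted minimizer).** *Let $\mathcal X=\mathbb R^d$, let $\mathbf e_{t+1}=\mathbf e_t+\eta_t\mathbf g_{i_t}$, and put $\mathbf z_t=\mathbf x_t-\mathbf x^\star+\mathbf e_t$. On every sample path,*
$$\|\mathbf z_{t+1}\|^2\le\|\mathbf z_t\|^2-2\eta_tD_t+2L\eta_t\|\mathbf e_t\|^2+\Big(\eta_t^2-\frac{\eta_t}{2L}\Big)\|\boldsymbol\Delta_t\|^2 .$$

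*Proof.* We have $\mathbf z_{t+1}=\mathbf z_t-\eta_t\boldsymbol\Delta_t$. Expand the square. By (F1), $\langle\boldsymbol\Delta_t,\mathbf x_t-\mathbf x^\star\rangle\ge D_t+\|\boldsymbol\Delta_t\|^2/(2L)$. By Young's inequality, $-2\langle\boldsymbol\Delta_t,\mathbf e_t\rangle\le\|\boldsymbol\Delta_t\|^2/(2L)+2L\|\mathbf e_t\|^2$. ∎

## B Proofs of the upper bounds

### B.1 Proof of Theorem 1

Let $B$ be the number of times $t<T$ with $w_t=1+k$. Every increase occurs at such a time. Since $\sum_i\Lambda_{T,i}=T/(2k)-kB$, Lemma 5 gives
$$\mathbb EB\le\frac T{2k^2}+10n\le\frac{11T}{k^2}.$$
It follows that $\sum_{t<T}\mathbb Ew_t^2\le T+4k^2\,\mathbb EB\le45T$.

The law of $(w_t,\Lambda_{t,1},\dots,\Lambda_{t,n})$ is invariant under relabeling the components. Using $\sum_i\mathbf g_i=0$, we obtain
$$\mathbb E[w_t\|\mathbf h_t\|^2]=\mathbb E[w_t(\Lambda_{t,1}^2-\Lambda_{t,1}\Lambda_{t,2})]\sum_i\|\mathbf g_i\|^2\le4nL\sigma^2\,\mathbb E[w_t\Lambda_{t,1}^2].$$
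By Cauchy–Schwarz and Lemma 5, $\sum_{t<T}\mathbb E[w_t\Lambda_{t,1}^2]\lesssim k^2T$.

Now apply Lemma 6 with $\mathbf e_t=\gamma\mathbf h_t$. Since $\gamma\le\eta_t\le1/(2L)$,
$$2\gamma\sum_{t<T}\mathbb ED_t\le R^2+2L\gamma^3\sum_{t<T}\mathbb E[w_t\|\mathbf h_t\|^2]\le R^2+2C\gamma^3k^2nL^2\sigma^2T.$$
Divide by $2\gamma T$. ∎

### B.2 Proof of Corollary 4

For a sufficiently large absolute constant $C_1$, the bound (2) is at most $\varepsilon$ whenever $T\ge C_1LR^2\sigma^2/\varepsilon^2$. Suppose that $T$ is smaller and that the second condition holds with $C\ge12C_1$. Then $K\ge12n$. Choose
$$k=\sqrt{12T/K},\qquad\gamma=\frac{c_0}{kL}\sqrt{\frac\varepsilon{n\sigma^2}},$$
with a small absolute constant $c_0\le1/4$. Theorem 1 applies and gives at most $1+11K/12\le K$ runs. Its second term is at most $\varepsilon/2$ for small $c_0$. Its first term equals $\frac{\sqrt3}{c_0}\big(nL^2R^4\sigma^2/(KT\varepsilon)\big)^{1/2}$, which is at most $\varepsilon/2$ for large $C$. ∎

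### B.3 Proof of Theorem 2

Here constants may depend on the problem and the inputs. Put $\gamma_{\min}=\min\{1/(8L),\gamma_{\max}\}$. By (4) and (F1),
$$\gamma_{\min}S_t^{-1/3}\le\gamma_t\le\gamma_{\max}S_t^{-1/3},\qquad\eta_t\|\nabla f_{i_t}(\mathbf x_t)\|^2\le\delta_t/2 .\tag{7}$$
Let $\bar\delta=f^\star-\frac1n\sum_i\ell_i^\star\ge0$.

**Case $\bar\delta=0$.** This is the situation of part 2, and $\ell_i^\star=f_i(\mathbf x^\star)$ for all $i$. Convexity and (7) give
$$\|\mathbf x_{t+1}-\mathbf x^\star\|^2\le\|\mathbf x_t-\mathbf x^\star\|^2-\gamma_t\delta_t .\tag{8}$$
Thus $A_T=\sum_{t<T}\delta_t$ satisfies $\gamma_{\min}A_T\le\|\mathbf x_0-\mathbf x^\star\|^2(1+A_T)^{1/3}$. So $A_T$ is bounded by a deterministic constant. As $\mathbb E\delta_t=\mathbb Ef(\mathbf x_t)-f^\star$, the rate $1/T$ follows.

The same bound keeps $\gamma_t$ above a deterministic positive constant. If $f$ is $\mu$-strongly convex, then $\mathbb E\delta_t\ge\frac\mu2\mathbb E\|\mathbf x_t-\mathbf x^\star\|^2$, and (8) gives linear convergence.

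**Case $\bar\delta>0$.** Put $M=\max_{t\le T}\|\mathbf h_t\|$ and $\Gamma=\sum_{t<T}\gamma_t^3$. Lemma 5 and a union bound give $\mathbb EM^4=\mathcal O(\log^4T)$.

Call step $t$ a success if $i_t$ is the smallest index maximizing $f_i(\mathbf x_t)-\ell_i^\star$. Successes are independent with probability $1/n$, and each raises $S_t$ by at least $\min\{\bar\delta,1\}$. The waiting times between successes have $L^2$ norm at most $2n$. By (7) and Minkowski's inequality,
$$(\mathbb E\Gamma^2)^{1/2}\le\gamma_{\max}^3\sum_{j=0}^T\frac{2n}{1+j\min\{\bar\delta,1\}}=\mathcal O(\log T).$$

Apply Lemma 6 with $\mathbf e_t=-\sum_{s=t}^{T-1}\gamma_s(\mathbf h_{s+1}-\mathbf h_s)$. This choice depends on future samples, which is allowed because the lemma holds on every path. Since $\gamma_t$ is non-increasing, summation by parts gives $\|\mathbf e_t\|\le2\gamma_tM$.

The last term in Lemma 6 can be positive only if $\gamma_t>1/(4L)$. In that case, (7) gives
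$$\eta_t^2\|\boldsymbol\Delta_t\|^2\le\eta_t\delta_t+2\eta_t^2\|\mathbf g_{i_t}\|^2\le\eta_tD_t+\mathcal O(1+\|\mathbf x_t-\mathbf x^\star\|),$$
and also $1\le(4L\gamma_t)^3$. So at every step
$$\|\mathbf z_{t+1}\|^2+\gamma_tD_t\le\|\mathbf z_t\|^2+\mathcal O\big(\gamma_t^3(1+M^2+\|\mathbf z_t\|)\big).$$
Let $Z=\max_{t\le T}\|\mathbf z_t\|$. Summing shows that both $Z^2$ and $\sum_{t<T}\gamma_tD_t$ are $\mathcal O\big((1+M^2)(1+\Gamma)+\Gamma Z\big)$. Solving for $Z$ and using Cauchy–Schwarz yields
$$\mathbb E\sum_{t<T}\gamma_tD_t=\mathcal O\big(\mathbb E[(1+M^2)(1+\Gamma)+\Gamma^2]\big)=\mathcal O(\log^3T).$$
Finally, $\gamma_t\ge\gamma_{\min}(T+1)^{-1/3}$ for all $t<T$. ∎

## C Proof of Theorem 3

### C.1 The instance

Fix an integer $m\ge1$ and numbers $0<\rho\le10^{-2}$ and $b\ge10^5\rho\sqrt m$. Put $\kappa=\rho^2/b$ and $r=400\rho$, and note that $\kappa\sqrt m\le\rho/4$. Write $\mathbf x=(u,\mathbf y,v)\in\mathbb R\times\mathbb R^m\times\mathbb R$, and let $\mathbf x_0=(1,\mathbf 0,0)$.

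Define convex non-decreasing functions $H$ and $\phi$ by $H(0)=\phi(0)=0$ and
$$H'(t)=\min\{t_+,b\},\qquad\phi'(t)=\min\{1,(1+t/b^2)_+\}.$$
Let $G$ be the Moreau envelope of
$$g(u,\mathbf y,v)=\max\big\{\rho^2u,\ H(\|\mathbf y\|-\rho u),\ \rho^2(\tfrac14-v)\big\}.$$
The components are the $2m$ convex functions
$$f_{j,\xi}(\mathbf x)=\phi\big(G(\mathbf x)-b\xi y_j\big),\qquad j\in[m],\ \xi\in\{-1,1\}.$$
For $n\ge2m$, repeat each of them $\lfloor n/(2m)\rfloor$ times. The remaining components, at most $n/2$ of them, are zero.

The argument of $\phi$ is $1$-smooth and has gradient norm at most $2.1b$. Since $\phi'$ is $b^{-2}$-Lipschitz and lies in $[0,1]$, every component is $6$-smooth.

Since $\phi(t)\ge t$ and $G\ge0$, we have $f\ge G/2\ge0$. All components vanish at $\mathbf x^\star=(0,\mathbf 0,\frac14)$, so $f^\star=0$. Also $\phi\ge-b^2/2$, so $\sigma_f^2\le b^2/2$. The third piece of $g$ gives $G\ge\rho^2(\frac14-v)-\rho^4/2$. Therefore
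$$f\ge\rho^2/10\quad\text{on the hyperplane }\{v=0\}.\tag{9}$$
It suffices to keep the iterates in this hyperplane. We do so by tracking
$$V(\mathbf x)=u+\kappa\|\mathbf y\|_1 .$$

**Lemma 7 (Gradients).** *At every point,*
$$\nabla G(\mathbf x)=(\alpha_1\rho^2-\rho q,\ q\mathbf n,\ -\alpha_3\rho^2)$$
*with $\alpha_1,\alpha_3\in[0,1]$, $q\ge0$ and $\|\mathbf n\|\le1$. If $v=0$, then:*

1. *$\|\mathbf y\|>r\max\{1,u\}$ implies $q\ge100\rho$;*
2. *$V(\mathbf x)\ge1/2$ implies $\alpha_3=0$.*

*Proof.* Let $(\tilde u,\tilde{\mathbf y},\tilde v)=\mathbf x-\nabla G(\mathbf x)$ and $h=\|\tilde{\mathbf y}\|-\rho\tilde u$. By (F3), $\nabla G(\mathbf x)$ is a convex combination, with weights $\alpha_1,\alpha_2,\alpha_3$, of subgradients of the pieces active at this point. This gives the formula, with $q=\alpha_2H'(h)\le h_+$. Since $\|\tilde{\mathbf y}\|\ge\|\mathbf y\|-q$ and $\tilde u\le u+\rho q$,
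$$\|\mathbf y\|-\rho u\le h+2q\le3h_+ .\tag{10}$$
If $v=0$, then $\tilde v\ge0$, so the third piece is at most $\rho^2/4$.

In part 1, $\rho u\le\|\mathbf y\|/400$, so (10) gives $h\ge\|\mathbf y\|/4\ge100\rho$. The second piece is at least $hH'(h)/2\ge50\rho h$. The first is at most $\rho\|\mathbf y\|/400+\rho^3h\le\rho h$, and the third is also at most $\rho h$. Hence $\alpha_2=1$ and $q=H'(h)\ge100\rho$.

For part 2, suppose that $\alpha_3>0$. Then all three pieces are at most $\rho^2/4$, so $\tilde u\le1/4$ and $h\le\rho$. Thus $u\le1/4+\rho^2$, and (10) gives $\|\mathbf y\|\le4\rho$. So $V\le1/4+2\rho^2<1/2$. ∎

### C.2 Progress along the axis

If a nonzero component is sampled at time $t$, denote its label by $(j_t,\xi_t)$. Let $\beta_t\in[0,1]$ be the corresponding value of $\phi'$, and let $Y_t$ be coordinate $j_t$ of $\mathbf y_t$. For a zero component, set $\beta_t=Y_t=0$.

Put $s_t=b\eta_t$, and let $\mathbf 1_j$ denote the $j$-th coordinate vector. The point $\mathbf x'$ reached before projection satisfies
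$$u'\ge u_t-\kappa\beta_ts_t+\eta_t\beta_t\rho q_t,\qquad\mathbf y'=\mathbf y_t+\xi_t\beta_ts_t\mathbf 1_{j_t}-\eta_t\beta_tq_t\mathbf n_t .\tag{11}$$
The projection has the form $\mathbf x_{t+1}=\mathbf x_0+\lambda_t(\mathbf x'-\mathbf x_0)$ with $\lambda_t\in[0,1]$. Define the *progress* and the *push-back* by
$$\pi_t=2\kappa\min\{s_t,|Y_t|\}\,\mathbf 1[\|\mathbf y_t\|\le r],\qquad p_t=\tfrac12\eta_t\beta_t\rho q_t+\tfrac14(1-\lambda_t).$$

**Lemma 8 (Escape requires progress).** *If one of $\mathbf x_0,\dots,\mathbf x_T$ leaves $\{v=0\}$, then there is an interval $I\subseteq\{0,\dots,T-1\}$ with*
$$\sum_{t\in I}(\pi_t-p_t)>1/5.\tag{12}$$
*Moreover, $p_t\ge50\kappa\beta_ts_t$ for every $t\in I$ with $\|\mathbf y_t\|>r$.*

*Proof.* Write $V_t=V(\mathbf x_t)$. For $s\ge0$ we have $|Y\pm s|-|Y|\ge s-2\min\{s,|Y|\}$. Together with (11) and $\kappa\sqrt m\le\rho/4$, this gives
$$V(\mathbf x')\ge V_t-2\kappa\min\{\beta_ts_t,|Y_t|\}+\tfrac34\eta_t\beta_t\rho q_t,\qquad V_{t+1}=\lambda_tV(\mathbf x')+1-\lambda_t .\tag{13}$$
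If $v_t=0$ and $\|\mathbf y_t\|>r\max\{1,u_t\}$, Lemma 7 gives $\eta_t\beta_t\rho q_t\ge100\kappa\beta_ts_t$. In that case
$$V(\mathbf x')\ge V_t+\tfrac12\eta_t\beta_t\rho q_t,\qquad p_t\ge50\kappa\beta_ts_t .\tag{14}$$

By Lemma 7, an escape requires a first time $\tau<T$ with $V_\tau<1/2$, and $v_t=0$ for all $t\le\tau$. Since $V_0=1$, there is a last time $t_0<\tau$ with $V_{t_0}>3/4$. At time $t_0$, either (14) applies or $\|\mathbf y_{t_0}\|\le2rV_{t_0}$. In both cases $V(\mathbf x')\ge(1-4\kappa r)V_{t_0}\ge0.7$. Hence $V_{t_0+1}\ge0.7$.

Take $I=\{t_0+1,\dots,\tau-1\}$. For $t\in I$ we have $u_t\le V_t\le3/4$, so (14) applies whenever $\|\mathbf y_t\|>r$. Also $V_{t+1}\le3/4$, so $V(\mathbf x')\le3/4$, and the projection raises $V$ by at least $(1-\lambda_t)/4$. Now (13) and (14) give $V_{t+1}\ge V_t-\pi_t+p_t$. Sum over $I$. ∎

### C.3 Displacement from the axis

Define
$$\chi(z)=\begin{cases}z^2,&|z|\le2,\\ 8-(4-|z|)^2,&2\le|z|\le4,\\ 8,&|z|\ge4 .\end{cases}$$
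This function is non-decreasing in $|z|$, and $\chi(z)/z^2$ is non-increasing in $|z|$. Its derivative is $2$-Lipschitz and bounded by $4$.

Fix a scale $\theta\in[r/\sqrt m,\,10r/\sqrt m]$, so that $8\theta\le b$. Put
$$N_t=\sum_{j=1}^m\chi(y_{t,j}/\theta),\qquad a_t=\min\{s_t/\theta,1\},\qquad a_{-1}=0 .$$
For a nonzero component, put
$$\zeta_t=\xi_t\chi'(Y_t/\theta),\qquad\omega_t=\begin{cases}1&\text{if }|Y_t|\le\theta,\\-8\beta_t&\text{otherwise.}\end{cases}$$
For a zero component, put $\zeta_t=\omega_t=0$. Neither $\zeta_t$ nor $\omega_t$ depends on $\eta_t$. Let $\mathbb E_t$ denote expectation given the seed and $i_0,\dots,i_{t-1}$. The two signs are equally likely, so $\mathbb E_t\zeta_t=0$.

**Lemma 9 (One step).** *At every step, $N_{t+1}\ge N_t-8-8mp_t/\rho^2$ and*
$$N_{t+1}-N_t\ge a_t\zeta_t+a_t^2\omega_t-\frac{16\theta}ba_t-\frac{8m}{\rho^2}p_t .\tag{15}$$

*Proof.* The last term of $\mathbf y'$ in (11) lowers $N$ by at most $4\sqrt m\,\eta_t\beta_tq_t/\theta$. Since $\chi(\lambda z)\ge\lambda^2\chi(z)$, the projection lowers it by at most $16m(1-\lambda_t)$. These two losses add up to at most $8mp_t/\rho^2$. This settles the case of a zero component.

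Otherwise, drop the index $t$ and put $z=Y/\theta$. The remaining change in $N$ is
$$A=\chi(z+\xi\beta s/\theta)-\chi(z)\ge-8 .$$
This proves the first claim.

For (15), let $A_0=\chi(z+\xi a)-\chi(z)$. Then $A_0=a\zeta+a^2$ if $|z|\le1$, and $A_0\ge a\zeta-a^2$ in general. We use $G\ge0$ to bound $\beta$ in three cases.

- **$\xi z\le0$.** Here $\beta=1$ and $\zeta\le0$. If $s\le\theta$, then $A=A_0$. If $s>\theta$ and $|z|\le1$, then $A\ge A_0$. If $s>\theta$ and $|z|>1$, then $A\ge-8\ge a\zeta+a^2\omega$.
- **$0<\xi z<4$.** Here $\beta\ge1-4\theta/b\ge1/2$. Hence $A\ge\chi(z+\xi\beta a)-\chi(z)\ge A_0-16a\theta/b$.
- **$\xi z\ge4$.** Here $A=\zeta=0$ and $\omega\le0$.

In each case $A\ge a\zeta+a^2\omega-16a\theta/b$. ∎

We now rule out (12), with probability at least $1/2$, under the conditions
$$T\kappa^2\le c_1,\qquad KT\kappa^2\rho^2/m\le c_1,\tag{16}$$
where $c_1$ is a small absolute constant.

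By Markov's inequality, with probability at least $7/8$ the stepsizes form at most $8K$ non-increasing runs. The same then holds for $(a_t)$, and we work on this event. The further events below are uniform over all intervals, so they apply to the random interval of Lemma 8.

### C.4 Case (a): one transverse coordinate

Take $m=1$ and $\theta=r$, and put $a_*=32\theta/b+\sqrt{K/T}$.

The partial sums of $\zeta_t\mathbf 1[a_{t-1}\ge a_*]$ form a martingale with increments bounded by $4$. By Kolmogorov's inequality, with probability at least $7/8$ they stay within $12\sqrt T$ of zero up to time $T$.

Let $I$ be as in Lemma 8, and put $J=\{t\in I:a_t\ge a_*\}$. The indicator $\mathbf 1[a_t\ge a_*]$ changes value at most $16K$ times. Therefore
$$\Big|\sum_{t\in J}\zeta_t\Big|\le24\sqrt T+64K\le88\sqrt{KT}.\tag{17}$$

The set $J$ is a union of at most $8K$ disjoint intervals, on each of which $1/a_t$ is non-decreasing and at most $1/a_*$. Since $0\le N_t\le8$, summation by parts gives
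$$\sum_{t\in J}\frac{N_{t+1}-N_t}{a_t}\le\frac{64K}{a_*}.\tag{18}$$

For $t\in J$, divide (15) by $a_t$ to obtain
$$a_t\mathbf 1[\omega_t=1]\le\frac{N_{t+1}-N_t}{a_t}-\zeta_t+\frac{16\theta}b+8\beta_ta_t\mathbf 1[\|\mathbf y_t\|>r]+\frac{8p_t}{\rho^2a_*}.$$
Multiply by $2\kappa\theta$. The left side becomes an upper bound on $\pi_t$. Each of the last two terms becomes at most $p_t/2$, by Lemma 8 and the choice of $a_*$ respectively.

For $t\in I\setminus J$, use $\pi_t\le2\kappa\theta a_*$. With (17) and (18), we get
$$\sum_{t\in I}(\pi_t-p_t)\le2\kappa\theta\Big(Ta_*+\frac{64K}{a_*}+88\sqrt{KT}+\frac{16T\theta}b\Big)\lesssim T\kappa^2+\kappa\rho\sqrt{KT}.$$
Under (16), this contradicts (12). So no escape occurs, with probability at least $3/4$.

### C.5 Case (b): many transverse coordinates

Take $\theta=10r/\sqrt m$, and assume $m\ge C_2\log(8T)$ for a large absolute constant $C_2$. Call a time $t$ *inside* if $\|\mathbf y_t\|\le r$, and *near* if $N_t\le m/50$. Since $\chi(z)\le z^2$, every inside time has $N_t\le m/100$.

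**Drift at near times.** At a near time, at most $m/50$ coordinates exceed $\theta$ in absolute value. Hence $\mathbb E_t\omega_t\ge\frac12(1-\frac9{50})\ge\frac14$. Put $\hat a_t=a_{t-1}$, which is known before $i_t$ is drawn, and define
$$X_t=\mathbf 1[t\text{ is near}]\,\big(\hat a_t\zeta_t+\hat a_t^2(\omega_t-\tfrac18)\big).$$
At near times, $\mathbb E_tX_t\ge\hat a_t^2/8$ and $|X_t|\le13\hat a_t$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives $\mathbb E_te^{-X_t/1352}\le1$.

Apply (F2) with a union bound over starting times. With probability at least $7/8$, the sum of $X_t$ over every interval is at least $-E$, where $E=1352\log(8T)$. We choose $C_2$ so that $E+8\le m/200$.

The map $a\mapsto a\zeta_t+a^2(\omega_t-\frac18)$ is $21$-Lipschitz on $[0,1]$. Also $16a\theta/b\le a^2/16+1024\,\theta^2/b^2$. Define the *cost*
$$d_t=21|a_t-\hat a_t|+1024\,\theta^2/b^2+8mp_t/\rho^2 .$$
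By (15), every interval $[j,l)$ of near times satisfies
$$N_l-N_j\ge\frac1{16}\sum_{t=j}^{l-1}a_t^2-\sum_{t=j}^{l-1}d_t-E .\tag{19}$$

**Each return is expensive.** Split the near times of $I$ into maximal intervals. Consider one such interval $[j,l)$ that contains an inside time $t'$. Since $0\le N_t\le8m$, inequality (19) gives
$$\sum_{t=j}^{l-1}a_t^2\lesssim m+\sum_{t=j}^{l-1}d_t .\tag{20}$$
Unless $j$ is the first time of $I$, we have $N_{j-1}>m/50$. Lemma 9 then gives $N_j\ge m/50-8-d_{j-1}$. Apply (19) to $[j,t')$ and use $N_{t'}\le m/100$. This yields
$$\sum_{t=j-1}^{l-1}d_t\ge\frac m{100}-8-E\ge\frac m{200}.$$
The enlarged intervals $[j-1,l)$ are disjoint. So the term $m$ in (20) is absorbed by the costs for all intervals except possibly the first.

Write $P=\sum_{t\in I}p_t$. Since $(a_t)$ lies in $[0,1]$ and has at most $8K$ runs, $\sum_t|a_t-\hat a_t|\le16K$. We conclude that
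$$Q:=\sum_{t\in I,\ t\text{ inside}}a_t^2\ \lesssim\ m+K+\frac{T\theta^2}{b^2}+\frac{mP}{\rho^2}.\tag{21}$$

**From displacement to progress.** At an inside time, $\mathbb E_tY_t^2\le r^2/m\le\theta^2$. By Markov's inequality, with probability at least $7/8$,
$$\sum_{t<T,\ t\text{ inside}}(\theta^2+Y_t^2)\le16T\theta^2 .$$
Moreover, $\min\{s_t,|Y_t|\}\le a_t\max\{\theta,|Y_t|\}$. Cauchy–Schwarz therefore gives $\sum_{t\in I}\pi_t\le8\kappa\theta\sqrt{TQ}$. Substituting (21) and $\theta\asymp\rho/\sqrt m$, we obtain
$$\sum_{t\in I}\pi_t\lesssim\rho\sqrt{T\kappa^2}+\kappa\rho\sqrt{KT/m}+T\kappa^2/m+\sqrt{T\kappa^2P}.$$
By Young's inequality and (16), $\sum_{t\in I}\pi_t\le P+\mathcal O(\sqrt{c_1})$. For small $c_1$, this contradicts (12). So no escape occurs, with probability at least $5/8$.

If $\eta_t$ is chosen before $i_t$ is drawn, take $\hat a_t=a_t$ instead. The term $K$ disappears from (21), and only the first condition of (16) is needed.

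### C.6 Choice of the parameters

Set
$$\rho^2=\frac{240\,\varepsilon}{LR^2},\qquad b^2=\frac{48\,\sigma^2}{LR^2}.$$
Replace each component $f_i$ by $\mathbf x\mapsto\frac{LR^2}{24}f_i(2\mathbf x/R)$, and rescale $\mathbf x_0$ accordingly. The new problem belongs to $\mathcal F_n(L,R,\sigma)$, and the gap in (9) becomes $\varepsilon$. This change of variables multiplies all stepsizes by the same constant, so it preserves the runs. We have
$$\frac{b^2}{\rho^2}=\frac{\sigma^2}{5\varepsilon},\qquad\kappa^2\asymp\frac{\varepsilon^2}{LR^2\sigma^2},\qquad\kappa^2\rho^2\asymp\frac{\varepsilon^3}{L^2R^4\sigma^2}.$$

In case (a), take $m=1$. For small $c$, the assumptions of Section C.1 hold, and (5) implies (16).

In case (b), take $m=\min\{\lfloor n/2\rfloor,\lfloor10^{-10}b^2/\rho^2\rfloor\}$. The assumptions of Section C.1 again hold for small $c$, and $m\ge C_2\log(8T)$ for large $C$. If $m=\lfloor n/2\rfloor$, then (5) implies (16) directly. Otherwise $m\asymp b^2/\rho^2$, and $K\le T$ gives $KT\kappa^2\rho^2/m\lesssim(T\kappa^2)^2$. Then the first inequality of (5) implies both conditions of (16).

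In either case, with probability at least $1/2$, all iterates lie in $\{v=0\}$. So does their affine hull, and (9) completes the proof. ∎
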